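\documentclass[10pt,twoside,twocolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}

\newcommand{\E}{{\rm E}}
\newcommand{\hE}{\hat{\rm E}}
\newcommand{\tr}{{\tt tr}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bU}{{\bf U}}
\newcommand{\hC}{\widehat{\bf C}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_t}

\begin{document}

\title{One-Unit FastDIVA Revisited: Hessian, Update Rule and Asymptotic
Efficiency from a Single Orthogonality Relation}
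\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theoretical results of Koldovsk\'y, Kautsk\'y,
Tichavsk\'y, \v{C}mejla and M\'alek on one-unit FastDIVA, an extension of
FastICA to moving sources. These results are the form of the Hessian matrices,
the resulting Newton-Raphson update, and the asymptotic interference-to-signal
ratio, from which efficiency follows. All three are derived from the fact that
the normalized gradient is orthogonal to the vector at which it is evaluated.
No matrix differentiation, matrix inversion lemma, regularization or
equivariance argument is needed. The performance result holds for real and
complex signals and for any number of blocks and datasets. The root-$N$
consistency of the estimator, a premise of the original analysis, is proved
as well.
\end{abstract}

\begin{IEEEkeywords}
Blind Source Extraction, Independent Vector Analysis, FastICA, Estimating
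Functions, Performance Analysis
\end{IEEEkeywords}

\section{Introduction}
Blind Source Extraction recovers one source of interest (SOI) from a linear
mixture by using its independence of the remaining signals, called background.
For time-invariant mixtures, the standard tool is one-unit FastICA
\cite{hyvarinen1999}. Koldovsk\'y et al.\ \cite{source} extended it to the
Constant Separating Vector (CSV) model, where the SOI may move as long as one
beamformer extracts it throughout the data. The theory of their algorithm,
one-unit FastDIVA, consists of three results:
\begin{enumerate}
\item the Hessian matrices at the true solution
\cite[Proposition~1]{source};
\item a closed form of the Newton-Raphson step, whose matrix is singular
\cite[Proposition~2]{source};
\item the asymptotic interference-to-signal ratio (ISR), which meets the
Cram\'er-Rao bound of \cite{crlb} when the nonlinearity is the true score
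function \cite[Section~IV]{source}.
\end{enumerate}
Each has its own computation in \cite{source}. The first is obtained by
differentiating every factor of the gradient with respect to the separating
vector and its conjugate. The second takes two applications of the Woodbury
identity and a regularization. The third starts from a reduction to the
identity mixture, taken from \cite{crlb}, and continues with separate
stochastic expansions of the sample covariance, the output scale, the
nonlinearity and the mixing vector.

Later derivations of related algorithms \cite{quickive,double1,informed} are
shortened by neglecting the rank-one terms of the Hessian matrices; for a
rigorous justification in the static case, \cite{double1} refers back to
\cite{source}. The performance analysis is extended to a doubly nonstationary
model in \cite{double2}.\footnote{Only the abstract of \cite{double2} was
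available to us, so we make no comparison with its proofs.} For real-valued
static FastICA, the asymptotic variance is known from
\cite{hyvarinen1997,tichavsky2006,ollila2010}, and asymptotic normality is
derived from estimating equations in \cite{ilmonen2012,wei2015}.

In this paper, we prove all three results from one relation: the normalized
gradient at $\bv$ is orthogonal to $\bv$. Independence determines the
derivative of the gradient up to a multiple of the mixing vector, and the
relation then gives this multiple. Most terms of the original computations
therefore never have to be evaluated.

The ingredients have precedents. The relation itself appears in
\cite[Appendix~B]{source}, where it serves to cancel terms after the matrix
inversions. Treating a separation method as an estimating function is the
approach of Amari and Cardoso \cite{amari1997}. The insensitivity of such a
function to estimated nuisance parameters goes back to Neyman
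\cite{neyman1959}, and the linearization of an estimating equation in
Section~\ref{sec:analysis} is the classical one \cite{huber1967,newey1994}.
Our contribution is the argument that combines them; the final formulas are
those of \cite{source}.

Section~\ref{sec:problem} fixes the model and the estimator.
Section~\ref{sec:derivation} contains the key lemma and the first two results,
Section~\ref{sec:analysis} proves the third, and
Section~\ref{sec:conclusions} concludes.

\subsection*{Nomenclature and conventions}
The symbols $\cdot^T$, $\cdot^*$ and $\cdot^H$ mean transpose, conjugate and
conjugate transpose. Datasets are indexed by $k,l=1,\dots,K$ and blocks by
$t=1,\dots,T$. We write $\E$ for expectation, $\hE$ for the sample mean within
a block, and $\avg{\cdot}$ for the mean over blocks. The Wirtinger derivatives
with respect to the $k$th argument of a function and to its conjugate are
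$\partial_k$ and $\partial_k^*$. Formulas are written for complex signals, and
the changes for real ones are noted where they occur.

\section{Problem Formulation}\label{sec:problem}
Each of $K$ datasets has $N=TN_b$ samples of dimension $d$, split into $T$
blocks of length $N_b$. The CSV model states that
\begin{equation}\label{eq:model}
\begin{gathered}
\bx^{k,t}=\ba^{k,t}s^{k,t}+\by^{k,t},\\
(\bw^k)^H\ba^{k,t}=1,\qquad (\bw^k)^H\by^{k,t}=0,
\end{gathered}
\end{equation}
where $s^{k,t}$ is the SOI, $\by^{k,t}$ the background, $\ba^{k,t}$ the mixing
vector and $\bw^k$ the separating vector. Thus $\by^{k,t}=\bU^k\bz^{k,t}$,
where the $d-1$ columns of $\bU^k$ are orthonormal and orthogonal to $\bw^k$.
The variance of $s^{k,t}$ is $(\sigma^{k,t})^2$, and the covariance matrices of
$\bx^{k,t}$, $\by^{k,t}$ and $\bz^{k,t}$ are $\bC^{k,t}$, $\bC_\by^{k,t}$ and
$\bC_\bz^{k,t}$.

Consider one block and omit $t$. The algorithm uses nonlinearities $\phi_k$ of
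$K$ arguments, which we allow to depend on the block. For trial vectors
$\bv=\{\bv^k\}_k$, put
\begin{align*}
\sigma_\bv^k&=\sqrt{(\bv^k)^H\bC^k\bv^k}, &
u_\bv^k&=(\bv^k)^H\bx^k/\sigma_\bv^k,\\
\phi_\bv^k&=\phi_k(\{u_\bv^l\}_l), &
\nu_\bv^k&=\E[\phi_\bv^k u_\bv^k].
\end{align*}
The subscript $\bv$ is dropped when $\bv=\bw$. The {\em normalized gradient}
of \cite{source} is
\begin{equation}\label{eq:grad}
\nabla^k(\bv)=\frac{\bC^k\bv^k}{(\sigma_\bv^k)^2}
-\frac{\E[\phi_\bv^k\bx^k]}{\nu_\bv^k\sigma_\bv^k}.
\end{equation}
A hat on any of these quantities means that $\E$ is replaced by $\hE$
throughout. The FastDIVA estimate $\hat\bw$ is a stationary point of the
algorithm, that is, a solution of
\begin{equation}\label{eq:estimator}
\avg{\widehat\nabla^{k,t}(\hat\bw)}={\bf 0},\qquad k=1,\dots,K.
\end{equation}

The following is assumed in every block.
\begin{enumerate}
\item[(A1)] The samples are i.i.d.\ and independent of the other blocks. The
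signals have zero means and finite second moments, $\sigma^k>0$, and
$\{s^k\}_k$ is independent of $\{\by^k\}_k$.
\item[(A2)] $\E[\by^k(\by^l)^H]={\bf 0}$ for $k\ne l$. In the complex case,
also $\E[\by^k(\by^l)^T]={\bf 0}$ for all $k,l$.
\item[(A3)] Each $\phi_k$ has a continuous real derivative $D\phi_k$, and
$\nu^k\neq0$. With both functions evaluated at $\{(\bb^l)^H\bx^l\}_l$,
\[
\E\sup_{\bb}\Bigl[|\phi_k|^2+\|D\phi_k\|
\Bigl(1+\sum\nolimits_l\|\bx^l\|^2\Bigr)\Bigr]<\infty,
\]
where $\bb$ ranges over a neighborhood of $\{\bw^l/\sigma^l\}_l$.
\end{enumerate}
(A1) and (A2) are the model of \cite{source} without Gaussianity of the
background. (A3) makes explicit the smoothness that \cite{source} uses in
Taylor expansions and in differentiating expectations. Its moment condition
is automatic when $D\phi_k$ is bounded, as it is for the nonlinearity
\begin{equation}\label{eq:rational}
\phi_k(\{u^l\}_l)=\frac{(u^k)^*}{1+\sum_l|u^l|^2}
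\end{equation}
used there.

The results involve the statistics
\begin{align*}
\rho&=\E[\partial_k^*\phi_k], & \xi&=\E[|u^k|^2\,\partial_k^*\phi_k],\\
\varphi&=\E[|\phi_k|^2], & \eta&=\E[(u^k)^2\,\partial_k\phi_k],
\end{align*}
where the argument of $\phi_k$ is $\{u^l\}_l$, and the constants
\begin{equation}\label{eq:constants}
c_1=\frac{\nu-\rho}{\nu\sigma^2},\quad
c_3=\frac{\xi-\eta-\nu}{2\nu},\quad
c_2=-\sigma^2c_1-c_3.
\end{equation}
All of them carry the indices $k,t$ when needed. For real signals,
$\partial_k$ and $\partial_k^*$ both stand for the ordinary partial
derivative.

\section{Proposed Derivation}\label{sec:derivation}
In this section, one block and one dataset $k$ are fixed and their indices
are omitted.

\subsection{Orthogonality relation}
The gradient \eqref{eq:grad} is the correlation of the data with a scalar:
\begin{equation}\label{eq:psi}
\nabla(\bv)=\E[\psi_\bv\bx],\qquad
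\psi_\bv=\frac{1}{\sigma_\bv}\left(u_\bv^*-\frac{\phi_\bv}{\nu_\bv}\right).
\end{equation}
Since $\E[|u_\bv|^2]=1$ and $\E[\phi_\bv u_\bv]=\nu_\bv$, and likewise for
sample means,
\begin{equation}\label{eq:orth}
\bv^H\nabla(\bv)=0,\qquad \bv^H\widehat\nabla(\bv)=0.
\end{equation}
The Hessian matrices in \cite{source} are defined with $\nu$ held constant.
We therefore also consider $\nabla_0$, given by \eqref{eq:psi} with $\nu$ in
place of $\nu_\bv$. For this variant,
\begin{equation}\label{eq:orth0}
\bv^H\nabla_0(\bv)=1-\nu_\bv/\nu.
\end{equation}

\subsection{Derivative of the gradient}
Let $\bv^l=\bw^l+\varepsilon\bd^l$ for all $l$, with arbitrary directions
$\bd^l$. A prime denotes the derivative in the real variable $\varepsilon$ at
zero. By (A3), it can be taken inside the expectations.

\begin{lemma}\label{lem:key}
Let $\bF$ be $\nabla$ or $\nabla_0$. Then $\bF(\bw)={\bf 0}$ and
\begin{equation}\label{eq:key}
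\bF'=c_1\bC_\by\bd+(\bv^H\bF)'\,\ba.
\end{equation}
In particular, $\nabla'=c_1\bC_\by\bd$.
\end{lemma}
\begin{IEEEproof}
Write $\bF=\E[\psi_\bv s]\,\ba+\E[\psi_\bv\by]$. At $\bv=\bw$, the first
expectation is $\bw^H\bF=0$, and the second vanishes because $\psi$ is a
function of the SOI.

The background enters $\psi_\bv$ only through the products
$(\bv^l)^H\by^l=\varepsilon(\bd^l)^H\by^l$. By the chain rule,
\[
\psi'=r+\sum\nolimits_l\left(\alpha_l\,(\bd^l)^H\by^l
+\beta_l\,(\by^l)^H\bd^l\right),
\]
where $r,\alpha_l,\beta_l$ are integrable functions of the SOI alone and
$\beta_k=(1-\partial_k^*\phi_k/\nu)/\sigma^2$. For real signals, the
$\alpha_l$ terms are absent. Multiply by $\by=\by^k$ and take the expectation.
By (A1) and (A2), only the $\beta_k$ term survives, so
$\E[\psi'\by]=c_1\bC_\by\bd$.

Hence $\bF'=c_1\bC_\by\bd+\mu\ba$ for some scalar $\mu$. Multiplying by
$\bw^H$ and using \eqref{eq:model} gives $\mu=\bw^H\bF'$. This equals
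$(\bv^H\bF)'$ because $\bF(\bw)={\bf 0}$.
\end{IEEEproof}

\subsection{Approximate Newton-Raphson algorithm}
As in the two propositions of \cite{source}, let $K=T=1$. The Hessian
matrices are $\bH_1=\partial\nabla_0^H/\partial\bv$ and
$\bH_2=\partial\nabla_0^T/\partial\bv$ at $\bv=\bw$
\cite[Appendix~A]{source}. Equivalently, they are the unique matrices for
which
\begin{equation}\label{eq:hessdef}
\nabla_0'=\bH_2^T\bd+\bH_1^H\bd^*\quad\text{for all }\bd.
\end{equation}

\begin{theorem}\label{prop:hessian}
Under (A1)--(A3),
\begin{equation}\label{eq:hessians}
\bH_1=(c_3\ba\ba^T)^*,\qquad \bH_2=(c_1\bC+c_2\ba\ba^H)^T.
\end{equation}
For real signals, the single Hessian matrix is $c_1(\bC-\sigma^2\ba\ba^T)$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~A.
\end{IEEEproof}

At the current iterate $\bv$, the algorithm evaluates \eqref{eq:constants} and
\eqref{eq:hessians} with the sample statistics of the current output and with
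$\hat\ba=\hC\bv/\hat\sigma^2$. For the rest of this section, all hats refer to
$\bv$. The Newton-Raphson step $\bD$ used in \cite{source}, following
\cite{li2008}, is given by
\begin{equation}\label{eq:newton}
\hat\bH_2^*\bD+\hat\bH_1^*\bD^*=-\widehat\nabla.
\end{equation}
In \cite{source}, $\bD^*$ is eliminated, which leads to
\begin{equation}\label{eq:reduced}
\hat c_1^*\bigl(\hC-\lambda\hat\sigma^2\hat\ba\hat\ba^H\bigr)\bD
=-\widehat\nabla
\end{equation}
with $\lambda=1$. This system is singular and is solved there as the limit
$\lambda\to1$. The next statement covers all these versions.

\begin{theorem}\label{prop:update}
Let $\hC$ be nonsingular, $\hat\nu\ne0$ and $\hat\nu\neq\hat\rho$. Then
\begin{equation}\label{eq:step}
\bD_0=-\left(\frac{\hat\nu}{\hat\nu-\hat\rho}\right)^*
\hat\sigma^2\hC^{-1}\widehat\nabla
\end{equation}
solves \eqref{eq:newton}, and it solves \eqref{eq:reduced} for every
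$\lambda$. Any solution of one of these systems differs from $\bD_0$ by a
multiple of $\bv$, and $\bD_0$ is the only solution with $\hat\ba^H\bD=0$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~B.
\end{IEEEproof}

The update $\bv\leftarrow\bv+\bD_0$ is that of \cite[Proposition~2]{source}.

\subsection{Relationship to the original derivation}
Appendix~A identifies $2i\nu c_3$ as the derivative of $\E[\phi(u)u]$ under
the rotation $u\mapsto e^{-i\theta}u$, and the same holds for sample means.
For \eqref{eq:rational}, the product $\phi(u)u$ depends only on $|u|$, so
$\hat c_3=0$. Then $\hat\bH_2^*\bv=-\hat c_3^*\hat\ba={\bf 0}$, and the
inverse of $\hat\bH_2$, through which \cite{source} eliminates $\bD^*$, does
not exist. Proposition~\ref{prop:update} does not use this inverse and
confirms the update in this case too.

\section{Performance Analysis}\label{sec:analysis}
Now let $K$ and $T$ be arbitrary and fixed, and let $N_b\to\infty$. Write an
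estimate as
\begin{equation}\label{eq:pq}
\hat\bw^k=(1+p^k)\bw^k+\bU^k\bq^k.
\end{equation}
Its ISR is the ratio of the background power to the SOI power at its output,
\begin{equation}\label{eq:isr}
{\tt ISR}^k=\frac{(\bq^k)^H\avg{\bC_\bz^{k,t}}\bq^k}
{\avg{(\sigma^{k,t})^2\,|(\hat\bw^k)^H\ba^{k,t}|^2}}.
\end{equation}
Define
\begin{align}
\bJ^k&=\avg{\frac{\nu^{k,t}-\rho^{k,t}}{(\sigma^{k,t})^2\,\nu^{k,t}}\,
\bC_\bz^{k,t}},\label{eq:J}\\
\bS^k&=\avg{\frac{\varphi^{k,t}-|\nu^{k,t}|^2}
{(\sigma^{k,t})^2\,|\nu^{k,t}|^2}\,\bC_\bz^{k,t}}.\label{eq:S}
\end{align}

\begin{theorem}\label{prop:isr}
Assume (A1)--(A3), and let all $\bJ^k$ be nonsingular. There are estimates
\eqref{eq:pq} that solve \eqref{eq:estimator} with probability tending to one
and satisfy $p^k=O_p(N^{-1/2})$ and $\bq^k=o_p(1)$. For any such estimates,
$\sqrt N\bq^k$ converges in distribution to a zero-mean Gaussian vector,
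circular in the complex case, with covariance
$(\bJ^k)^{-1}\bS^k(\bJ^k)^{-H}$. Consequently, $N\cdot{\tt ISR}^k$ converges
in distribution to a variable with mean
\begin{equation}\label{eq:final}
\frac{\tr\left[\avg{\bC_\bz^{k,t}}(\bJ^k)^{-1}\bS^k(\bJ^k)^{-H}\right]}
{\avg{(\sigma^{k,t})^2}}.
\end{equation}
\end{theorem}

The proof uses the uniform law of large numbers (ULLN)
\cite[Lemma~2.4]{newey1994}: if the samples of $\bx$ are i.i.d.,
$h(\bx,\bb)$ is continuous in $\bb$ on a compact set, and
$\E\sup_\bb\|h\|<\infty$, then $\E[h]$ is continuous in $\bb$ and
$\sup_\bb\|\hE[h]-\E[h]\|\to0$ in probability.

\begin{IEEEproof}
Put $\bG^k(\bv)=(\bU^k)^H\langle\widehat\nabla^{k,t}(\bv)\rangle_t$. Stack
$\bG^k$, $p^k$ and $\bq^k$ over $k$ into $\bG$, ${\bf p}$ and $\bq$, and let
$\bJ$ be block diagonal with blocks $\bJ^k$. We omit $k,t$ in formulas that
concern one dataset and one block.

{\em 1) Derivative of $\bG$.} The sample gradient is a smooth function of
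$\bv$, $\hC$ and $\hE[\phi_k(\{(\bb^l)^H\bx^l\}_l)\bx]$, the last taken at
$\bb^l=\bv^l/\hat\sigma^l_\bv$. By (A3), the ULLN applies to this sample mean
and to its derivative in $\bb$. So the derivative of $\bG$ converges in
probability, uniformly near $\bw$, to its continuous population counterpart.
At $\bw$, the latter maps $({\bf p},\bq)$ to $\bJ\bq$, because
Lemma~\ref{lem:key} gives
\[
\bU^H\nabla'=c_1\bU^H\bC_\by(p\bw+\bU\bq)=c_1\bC_\bz\bq.
\]
Therefore, whenever $\hat\bw\to\bw$ in probability,
\begin{equation}\label{eq:linear}
\bG(\hat\bw)=\bG(\bw)+\bJ\bq+o_p(\|{\bf p}\|+\|\bq\|).
\end{equation}

{\em 2) Value of $\bG$ at $\bw$.} At $\bv=\bw$, relation \eqref{eq:orth} says
that $\hE[\hat\psi s]=0$. Hence, exactly,
\[
\bU^H\widehat\nabla(\bw)=\hE[\hat\psi\,\bz].
\]
Here $\hat\psi$ is $\psi$ with the constants $\{\sigma^l\}_l$ and $\nu$
replaced by consistent estimates, so $\hE[|\hat\psi-\psi|^2]=o_p(1)$ by the
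ULLN. These estimates depend only on the SOI samples. Given those samples,
the samples of $\bz$ remain independent with zero mean, and thus
\[
N_b\,\E\Bigl[\bigl\|\hE[(\hat\psi-\psi)\bz]\bigr\|^2\Bigm|\text{SOI}\Bigr]
=\tr[\bC_\bz]\,\hE[|\hat\psi-\psi|^2].
\]
The conditional Chebyshev inequality now yields
\[
\bG^k(\bw)=\avg{\hE[\psi^{k,t}\bz^{k,t}]}+o_p(N^{-1/2}).
\]
The vector $\psi\bz$ has zero mean, covariance $\E[|\psi|^2]\bC_\bz$ and, in
the complex case, zero pseudo-covariance. Moreover,
\[
\sigma^2\,\E[|\psi|^2]=\E[|u^*-\phi/\nu|^2]=1-2+\varphi/|\nu|^2.
\]
By the central limit theorem in each of the $T$ independent blocks,
$\sqrt N\bG^k(\bw)$ tends to a zero-mean (circular) Gaussian vector with
covariance $\bS^k$.

{\em 3) Limit distribution.} Put $\bG(\hat\bw)={\bf 0}$ in \eqref{eq:linear}.
Since $\bG(\bw)$ and ${\bf p}$ are $O_p(N^{-1/2})$, so is $\bq$, and
\[
\sqrt N\bq^k=-(\bJ^k)^{-1}\sqrt N\bG^k(\bw)+o_p(1).
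\]
This gives the limit of $\sqrt N\bq^k$. The denominator of \eqref{eq:isr}
tends to $\langle(\sigma^{k,t})^2\rangle_t$, which gives \eqref{eq:final}.

{\em 4) Existence.} Set ${\bf p}={\bf 0}$ and regard $\bG$ as a function of
$\bq$ on a small fixed closed ball around zero. By steps 1 and 2, with
probability tending to one, $\bq\mapsto\bq-\bJ^{-1}\bG$ is $\frac12$-Lipschitz
and maps the ball into itself. Its fixed point satisfies $\bG={\bf 0}$ and
$\|\bq\|\le2\|\bJ^{-1}\bG(\bw)\|=o_p(1)$. At this point, the left-hand side of
\eqref{eq:estimator} is orthogonal to the columns of $\bU^k$ and, by
\eqref{eq:orth}, to $\hat\bw^k$. These vectors form a basis, so
\eqref{eq:estimator} holds.
\end{IEEEproof}

Expression \eqref{eq:final}, divided by $N$, is the asymptotic mean ISR of
\cite[Section~IV]{source}, which is likewise defined through the asymptotic
covariance of $\bq^k$.\footnote{The star on the last matrix factor in
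\cite{source} is to be read as the conjugate transpose. The computation there
is made for $\ba^{k,t}=\bw^k=[1;{\bf 0}]$, where our $\bz^{k,t}$ coincides
with theirs for $\bU^k=[{\bf 0}^T;-{\bf I}_{d-1}]$. For general mixing
vectors, the background has to be expressed in a basis common to all blocks,
as it is here. The value of \eqref{eq:final} does not depend on which one.}
That analysis presupposes $p^k=O_p(N^{-1})$ and $\bq^k=O_p(N^{-1/2})$, so its
estimates are among those of Proposition~\ref{prop:isr}. For $T=1$,
\eqref{eq:final} becomes $(d-1)(\varphi-|\nu|^2)/|\nu-\rho|^2$, the known value
for one-unit FastICA \cite{hyvarinen1997,tichavsky2006}.

It remains to treat the true score function. Suppose that, in each block,
$\{u^l\}_l$ has a positive, continuously differentiable density $f$, and that
$\phi_k=-\partial_k\log f$ satisfies (A3).\footnote{This is the convention of
\cite{double1}. It agrees with \eqref{eq:grad} and \eqref{eq:rational},
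although \cite{source} prints the conjugate derivative.} For $h=u^k$ and for
$h=\phi_k^*$, the product $fh$ and its first derivatives in the $k$th
argument are integrable. Thus $\int\partial_k(fh)=0$, that is,
$\E[\phi_kh]=\E[\partial_kh]$. The first choice gives $\nu=1$. The second
gives $\rho^*=\varphi$, so $\rho=\varphi=\kappa$, where
$\kappa=\E[|\partial_k\log f|^2]$. Hence $\bJ^k=-\bS^k$, and the asymptotic
mean ISR is
\begin{equation}\label{eq:crlb}
\frac1N\,\tr\left[\frac{\avg{\bC_\bz^{k,t}}}{\avg{(\sigma^{k,t})^2}}
\avg{\frac{\kappa^{k,t}-1}{(\sigma^{k,t})^2}\,\bC_\bz^{k,t}}^{-1}\right].
\end{equation}
For $K=1$ and a circular Gaussian background, \eqref{eq:crlb} is the
Cram\'er-Rao-induced lower bound on the mean ISR in the CSV model
\cite[Eq.~(70)]{crlb}. This is the asymptotic efficiency asserted in
\cite{source}. The bound is used only for this final comparison.

\section{Conclusions}\label{sec:conclusions}
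The Hessian matrices, the update rule and the asymptotic accuracy of one-unit
FastDIVA all follow from the orthogonality relation \eqref{eq:orth} and the
independence of the SOI and the background. The relation fixes the component
of the derivative along the mixing vector, removes the rank-one terms from the
Newton-Raphson system, and eliminates the mixing vectors from the sample
gradient at the true solution. The last fact explains why the movement of the
SOI does not appear in the ISR. As in \cite{source}, the analysis is local: it
describes the stationary point near the true separating vectors, and not the
initializations from which the algorithm reaches it.

\section*{Appendix A: Proof of Proposition~\ref{prop:hessian}}
By \eqref{eq:orth0} and Lemma~\ref{lem:key},
$\nabla_0'=c_1\bC_\by\bd-(\nu'/\nu)\ba$, so only the scalar $\nu'$ is needed.
Let $\ba^H\bd=\tau+i\theta$ with real $\tau,\theta$. From
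$\bC\bw=\sigma^2\ba$, we get $\sigma'=\tau\sigma$, and therefore
\[
u'=\bd^H\bx/\sigma-\tau u=-i\theta u+\bd^H\by/\sigma.
\]
The last term has zero mean and is independent of $u$, so it does not
contribute to the derivative of $\nu_\bv=\E[\phi(u_\bv)u_\bv]$. What remains is
a rotation of $u$:
\begin{align*}
\nu'&=\E\bigl[(\phi+u\,\partial\phi)(-i\theta u)
+(u\,\partial^*\phi)(i\theta u^*)\bigr]\\
&=i\theta(\xi-\eta-\nu)=2i\theta\,\nu c_3.
\end{align*}
Substituting $2i\theta=\ba^H\bd-\ba^T\bd^*$ and
$\bC_\by=\bC-\sigma^2\ba\ba^H$ gives
\[
\nabla_0'=(c_1\bC+c_2\ba\ba^H)\bd+c_3\ba\ba^T\bd^*,
\]
which is \eqref{eq:hessians} by \eqref{eq:hessdef}. For real signals,
$\theta=0$, so $\nu'=0$ and $\nabla_0'=c_1\bC_\by\bd$.
\hfill$\blacksquare$

\section*{Appendix B: Proof of Proposition~\ref{prop:update}}
Both \eqref{eq:newton} and \eqref{eq:reduced} have the form
\[
\hat c_1^*\hC\bD+\bigl(b_1\,\hat\ba^H\bD+b_2\,(\hat\ba^H\bD)^*\bigr)\hat\ba
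=-\widehat\nabla
\]
with some scalars $b_1,b_2$. By definition,
$\hat c_1^*\hC\bD_0=-\widehat\nabla$. Multiplying this by $\bv^H$ and using
\eqref{eq:orth} gives $\hat\ba^H\bD_0=0$, so $\bD_0$ is a solution. For any
solution $\bD$, the vector $\hC(\bD-\bD_0)$ is a multiple of
$\hat\ba=\hC\bv/\hat\sigma^2$. Thus $\bD=\bD_0+\mu\bv$, and
$\mu=\hat\ba^H\bD$ because $\hat\ba^H\bv=1$.
\hfill$\blacksquare$

\end{document}
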